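# ON THE NECESSITY OF APPROXIMATIONS IN ALGORITHMS FOR OPTIMIZATION PROBLEMS WITH EQUALITY AND INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider polynomial optimization problems in $n$ variables with $m<n$ equality constraints of degrees $k_j\ge2$. If $\sum(k_j+1)\ge 2n+2$, then for almost every choice of these constraints, an algorithm using arithmetic operations, comparisons and finitely many real constants can visit only finitely many feasible points. This holds even if the algorithm is designed for the constraints. The proof establishes Lang's finiteness conjecture for generic complete intersections in this range of degrees. If the constants are fixed before the constraints are chosen, then $\sum k_j\ge n+2$ suffices, and the only feasible point visited is the starting point.

## 1. Introduction

Gradient projection, reduced gradient and gradient restoration methods return to the feasible set by means of an infinite inner iteration. Mukai and Polak [17] made these methods implementable by truncating that iteration, and in doing so gave up feasibility. Retractions onto general constraint manifolds are still defined implicitly or as limits [1], [7].

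Did feasibility have to be given up? The lack of a formula for the projection does not settle this. An algorithm may move to any feasible point, remember its entire past, and converge as slowly as it likes. Such freedom can be enough. On a smooth plane cubic, for example, the chord and tangent construction usually produces a dense set of points on a component of the curve by arithmetic alone.

In this paper we show that, above explicit thresholds on the degrees, almost all constraints rule out every such device. Let $\sigma=\sum k_j$. We take up three algorithm models in turn.

* **Section 2.** The program and its constants are fixed before the constraints. If $\sigma\ge n+2$, it cannot compute any feasible point other than the one it is given. With rational constants and almost all data, it needs on the order of $\log\log(1/\delta)$ operations even to find another point of residual $\delta$, as does Newton restoration.
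* **Section 3.** The program may be designed for the constraints. If $\sigma+m\ge 2n+2$, it visits only finitely many feasible points. For almost every cost, these include no Kuhn–Tucker point except possibly a vertex.
* **Section 4.** We treat line search methods that extract roots of bounded degree at each iteration. We also show that a general restoration map cannot be expressed by radicals when all $k_j\ge5$ and $\sigma\ge n+1$.

For quadratic constraints the first two thresholds read $m\ge n/2+1$ and $m\ge 2(n+1)/3$.

The main step is Theorem 2: a generic complete intersection with $\sigma+m\ge2n+2$ has finitely many points over every finitely generated field. This is the finiteness predicted by Lang [13]. It is false for $\sigma+m\le 2n-2$, since the variety then contains a line [9], so only three values of $\sigma+m$ are left undecided. For curves it follows from the Mordell conjecture [11]. In higher dimensions, the closest results we know require very large degrees. They are Noguchi's theorem on ample cotangent bundles [18], which applies when $m\ge n/2$ by [6], and Mourougane's non-density theorem for families of hypersurfaces [16].

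Our height inequality adapts the vector field method of Clemens, Ein and Voisin [8], [10], [23]. Proposition 1 uses the method of traces of holomorphic forms, as in [2] and [14]; for hypersurfaces of high degree, related statements about rational points appear in [15]. The degeneration in Theorem 5 follows an idea of Pál [19]. In optimization, Bienstock, Del Pia and Hildebrand [3] studied the existence and size of rational feasible points, and Renegar [20] proved a $\log\log$ lower bound for approximating zeros of polynomials.

Our results concern almost all constraints, and make no claim about a particular system such as a sphere. We also do not settle the case in which a feasible starting point and unrestricted radicals are both available.

## 2. Basic Algorithm Model

We consider the problem

$$\min\{f(z)\mid g(z)=0,\ h(z)\leqq0\},\tag{2.1}$$

where all functions are polynomials on $\mathbb R^n$. The map $g$ has $m$ components, $1\le m<n$, and $g^j$ has degree at most $k_j$, where $k_j\ge2$. The cost $f$ ranges over the polynomials of at most some fixed positive degree. We write

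$$d=n-m,\qquad \sigma=\textstyle\sum_j k_j,\qquad T=\{z\in\mathbb R^n\mid g(z)=0\}.$$

The coefficient vectors of $g$ and $f$ are $u$ and $a$, and "almost every" refers to Lebesgue measure on coefficients. Almost every real vector has entries that are algebraically independent over a given countable field.

Let $G_j(Y)=\sum_{|\alpha|=k_j}u_{j\alpha}Y^\alpha$ be the homogenization of $g^j$, and let $X\subset\mathbb P^n$ be the variety $G_1=\dots=G_m=0$. When the entries of $u$ are algebraically independent, $X$ is smooth and geometrically irreducible of dimension $d$, with canonical bundle $\mathcal O(\sigma-n-1)$. The *degree* of a point $x$ over a field $K$ is $[K(x):K]$.

**Algorithm Model 1**

*Parameters:* A finite list $c$ of real constants and an integer $D\ge1$.

*Data:* The coefficients of $f,g,h$, and a point $z_0\in T$.

*Step 0:* Store the constants and the data, and set $i=0$.

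*Step 1:* Compute $z_{i+1}$ from the stored numbers by finitely many arithmetic operations, comparisons and extractions of real roots of polynomials. The polynomials whose roots enter the expression for $z_{i+1}$ must have degrees with product at most $D$.

*Step 2:* Store $z_{i+1}$ and any numbers obtained from stored ones by arithmetic. Set $i=i+1$ and go to step 1. ¤

The case $D=1$ is the model of Blum, Shub and Smale [4]. It includes the solution of linear systems and convex quadratic programs. The case $D=2^s$ permits $s$ square roots per iteration. If $K_i$ is the field generated by $c$, the data and $z_1,\dots,z_i$, then

$$[K_i(z_{i+1}):K_i]\le D.\tag{2.2}$$

**Proposition 1:** Let $B$ be a countable algebraically closed field of characteristic zero. Let $\tilde X\subset\mathbb P^n$ be defined by forms of degrees $k_1,\dots,k_m$ that vanish at $o=(1:0:\dots:0)$, and whose remaining coefficients $\tilde u$ are algebraically independent over $B$. Then every point $y\ne o$ of $\tilde X$ has degree at least $\sigma-n$ over $B(\tilde u)$.

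**Proof:** Let $r=\sigma-n-1$, and suppose that $y$ has degree $\nu\le r$. We regard $y$ as a closed point of $\tilde X$.

As the coefficients vary, the pairs consisting of a point $x\ne o$ and a system of forms vanishing at $o$ and $x$ make up a vector bundle over $\mathbb P^n\setminus\{o\}$. The Chow groups of this bundle are generated by the powers of the hyperplane class $H$ [12, Prop. 1.9]. Its generic fibre over the space of coefficients is $\tilde X\setminus\{o\}$. The localization sequence [12, Prop. 1.8] therefore gives a rational equivalence

$$[y]=b\,[o]+b'H^d\quad\text{on }\tilde X,\tag{2.3}$$

with integers $b,b'$. Taking degrees, we get $\nu=b+b'\prod k_j$. Since $0<\nu\le r<\prod k_j$, we must have $b\neq0$.

Now let $X$ have coefficients $u$ independent over $B$, and let $\xi$ be its generic point. Translate $\xi$ to the origin, and call the translated coefficients $\tilde u$. Then $B(u,\xi)=B(\tilde u,\xi)$. By a count of transcendence degrees, the entries of $\tilde u$ and the $n$ affine coordinates of $\xi$ are independent over $B$.

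Thus $y$ defines a correspondence $Z\subset X\times X$, of degree $\nu$ over the first factor, which does not contain the diagonal. By (2.3), $Z$ is rationally equivalent to the sum of $b$ times the diagonal, $b'(X\times H^d)$, and a cycle that does not dominate the first factor.

Embed $B(u)$ in $\mathbb C$. Correspondences act on holomorphic $d$-forms by pulling back from the second factor and taking the trace to the first. This action depends only on the rational equivalence class [24, Ch. 10], and the last two cycles act as zero. Hence, if $\varphi_1,\dots,\varphi_\nu$ are the local branches of $Z$ near a general point $p$, then

$$\sum_{l=1}^\nu(\varphi_l^*\omega)(p)=b\,\omega(p)\tag{2.4}$$

for every holomorphic $d$-form $\omega$.

Every homogeneous polynomial of degree $r$ defines such an $\omega$. Since $\nu\le r$, some product of $r$ linear forms vanishes at all the points $\varphi_l(p)$ but not at $p$. For the corresponding $\omega$, the left side of (2.4) is zero and the right side is not. ¤

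**Theorem 1:** (i) Suppose that $\sigma\ge n+1+D$, and fix $c,f,h,z_0$. For almost every $g$ with $g(z_0)=0$, a run of Algorithm Model 1 whose iterates lie in $T$ has $z_i=z_0$ for all $i$.

(ii) Suppose that $\sigma\ge n+2$, and fix a program with rational constants that extracts no roots. For almost all data there is a $C$ such that every iterate $z\ne z_0$ produced within $t$ operations and comparisons satisfies

$$\|g(z)\|\ge2^{-C3^t}.\tag{2.5}$$

**Proof:** Let $B$ be the algebraic closure of the field generated by $c$, $z_0$ and the coefficients of $f$ and $h$. For almost every $g$, the nonconstant coefficients $\tilde u$ of $g(z_0+\cdot)$ are independent over $B$. Since $K_0\subset B(\tilde u)$ and $D<\sigma-n$, (2.2) and Proposition 1 give $z_1=z_0$. Then $K_1=K_0$, and (i) follows by induction. Part (ii) is proved in the Appendix. ¤

For plane curves the threshold in (i) is exact on the algebraic side: the tangent at $z_0$ meets the curve again in points of degree at most $k_1-2$.

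Near $T$, Newton's method reaches residual $\delta$ in $O(\log\log(1/\delta))$ operations, for fixed $n$ and $g$. By (2.5), this order cannot be improved even by a procedure that is free to aim at any other feasible point.

## 3. Algorithms Designed for the Constraints

Theorem 1 does not apply if we may study $g$ first and then supply the program with useful numbers, such as a long list of feasible points. We now permit this.

**Algorithm Model 2**

Proceed as in Algorithm Model 1, with two changes.

(a) The finite list $c$ may depend in any way on $g$, $h$ and $z_0$.

(b) In step 2, $z_{i+1}$ is stored only if it was computed without roots. ¤

For $D=1$, change (b) has no effect. In all cases each iterate has degree at most $D$ over $K(a)$, where $K$ is generated by $c$, $z_0$ and the coefficients of $g$ and $h$.

**Assumption 1:** $\sigma+m\ge2n+2D$, and the entries of $u$ are algebraically independent over $\mathbb Q$. ¤

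We shall measure points by heights. Let $F$ be the function field of a normal projective variety over an algebraically closed field of characteristic zero, called the field of constants. The *places* $v$ of $F$ are its prime divisors.

Let $L$ be a finite extension of $F$. Each place $w$ of $L$ above $v$ is normalized to have value group $\mathbb Z$. It has a valuation ring $O_w$, a ramification index $e_w$ and a residue degree $[w:v]$. With the weights $n_w=[w:v]\deg v/[L:F]$, the product formula $\sum_wn_ww(\lambda)=0$ holds for every $\lambda\in L\setminus\{0\}$. We define

$$\operatorname{ht}(x)=-\sum_wn_w\min_lw(x_l),\qquad R(L)=\sum_wn_w(e_w-1).\tag{3.1}$$

The height of a projective point is independent of $L$ and is invariant under conjugation over $F$. It is nonnegative, and vanishes only at points defined over the constants. Also $R(F)=0$.

**Assumption 2:** $F$ contains the entries of $u$, and has derivations $\partial_{j\alpha}$ such that

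(i) $\partial_{j\alpha}$ sends $u_{j\alpha}$ to $1$ and all other entries of $u$ to $0$;

(ii) all the derivations $\partial_{j\alpha}$ and $u_{j'\alpha'}\partial_{j\alpha}$ map each $O_v$ into itself. ¤

These derivations extend uniquely to $L$. We need two facts of a standard kind, which are proved in the Appendix. The second is the function field form of an inequality in [22].

**Lemma 1:** Suppose that Assumption 2 holds, and let $x$ be a vector over $O_w$. There is a vector $x'$ over the completion $\hat O_w$ with the following property. For every $O_w$-linear combination $\partial$ of the derivations in Assumption 2(ii),

$$\partial x=y+\beta x',$$

where $y$ is a vector over $\hat O_w$ and $w(\beta)\ge1-e_w$. ¤

**Lemma 2:** If $K$ is finite over $F$ and $x$ has degree at most $D$ over $K$, then $R(K(x))\le R(K)+2(D-1)\operatorname{ht}(x)$. ¤

The next result is the heart of the matter.

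**Proposition 2:** Suppose that Assumption 2 holds. Then every point $x$ of $X$ defined over a finite extension $L$ of $F$ satisfies

$$(\sigma+m-2n-1)\operatorname{ht}(x)\le R(L).\tag{3.2}$$

**Proof:** We construct a nonzero determinant and apply the product formula to it.

Fix homogeneous coordinates $x\in L^{n+1}$, and let $J$ be the $m\times(n+1)$ Jacobian of $G$ at $x$. Write $1_j$ for the $j$th unit vector. For a form $P=\sum P_\alpha Y^\alpha$ of degree $k_j$ over $L$, put $\partial_{j,P}=\sum P_\alpha\partial_{j\alpha}$. Differentiating $G(x)=0$, we obtain

$$J\,\partial_{j,P}x=-P(x)\,1_j.\tag{3.3}$$

The choice $P=Y_l^{k_j}$ with $x_l\ne0$ shows that $J$ has rank $m$. Hence $E=\ker J$ has dimension $d+1$. It contains $x$ by Euler's identity. By (3.3), it also contains all the vectors

$$\partial_{j,P}x,\qquad P=(x_sY_l-x_lY_s)Y^\gamma,\quad|\gamma|=k_j-1,\tag{3.4a}$$

$$\eta_{sl}=x_s1_l+\sum_j\partial_{j,Q_j}x,\qquad Q_j=Y_s\,\partial G_j/\partial Y_l.\tag{3.4b}$$

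These vectors span $E$. Indeed, let $y\in E$ and $x_s\ne0$. Then

$$x_sy=\sum_ly_l\eta_{sl}-\sum_j\partial_{j,P_j}x,\qquad P_j=Y_s\sum_ly_l\,\partial G_j/\partial Y_l.$$

Now $P_j(x)=x_s(Jy)_j=0$. The ideal of the point $x$ is generated by the forms $x_sY_l-x_lY_s$, so $P_j$ is a linear combination of the forms in (3.4a).

Choose $y_1,\dots,y_d$ among the vectors (3.4) so that $x,y_1,\dots,y_d$ is a basis of $E$. For any $q_1,\dots,q_m$ with $Jq_1,\dots,Jq_m$ linearly independent, let

$$\lambda(x)=\frac{\det(x,y_1,\dots,y_d,q_1,\dots,q_m)}{\det(Jq_1,\dots,Jq_m)}.\tag{3.5}$$

This is nonzero and does not depend on the $q_j$.

Next, replace $x$ by $\mu x$, where $\mu\in L\setminus\{0\}$, keeping the same choices of indices in (3.4). Modulo multiples of $x$, a vector (3.4a) is multiplied by $\mu^2$ and a vector (3.4b) by $\mu$. Row $j$ of $J$ is multiplied by $\mu^{k_j-1}$. Consequently $\lambda(\mu x)=\mu^{-\kappa}\lambda(x)$, where $\kappa$ is independent of $\mu$ and

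$$\kappa\ge(\sigma-m)-1-2d=\sigma+m-2n-1.\tag{3.6}$$

Now let $w$ be a place, and suppose first that $\min_lw(x_l)=0$. Choose $l$ with $x_l$ a unit, and take $q_j=\partial_{j,P}x$ with $P=Y_l^{k_j}$. By (3.3), the denominator in (3.5) is a unit. By Lemma 1, each column of the numerator is an integral vector plus a multiple $\beta x'$ of one fixed integral vector, with $w(\beta)\ge1-e_w$. A nonzero term in the expansion of the determinant contains $x'$ at most once. Hence $w(\lambda(x))\ge1-e_w$.

Rescaling, we conclude that for the original coordinates and every $w$,

$$w(\lambda(x))\ge1-e_w-\kappa\min_lw(x_l).$$

Multiply by $n_w$ and sum. The product formula gives $0\ge-R(L)+\kappa\operatorname{ht}(x)$, and (3.2) follows from (3.6). ¤

Under Assumption 1, $(\sigma+m-2n-1)-2(D-1)\ge1$. Hence, when both assumptions hold, Proposition 2 and Lemma 2 give

$$\operatorname{ht}(x)\le R(K)\quad\text{for every }x\in X\text{ of degree at most }D\text{ over }K,\tag{3.7}$$

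for any finite extension $K$ of $F$. We shall use (3.7) with two different heights. The first use shows that points of low degree cannot depend on additional parameters.

**Proposition 3:** Suppose that Assumption 1 holds. Let $B\subset B'$ be algebraically closed fields with $u$ independent over $B'$, and let $\Phi$ be the algebraic closure of $B(u)$. If $x\in X$ has degree at most $D$ over the compositum $\Phi B'$, then $x$ is defined over $\Phi$.

**Proof:** The point has degree at most $D$ over $\Phi B_1$, for some subfield $B_1\subset B'$ finitely generated over $B$. Let $V$ be a normal projective variety over $B$ with function field $B_1$. The fields $\Phi$ and $B_1$ are linearly disjoint over $B$. Thus $V_\Phi$ is a normal projective variety over $\Phi$, with function field $F=\Phi B_1$.

Extend the derivations $\partial/\partial u_{j\alpha}$ of $\Phi$ to $F$ by making them vanish on $B_1$. They preserve $\Phi\otimes_BB[U]$ for each affine open set $U\subset V$, and hence preserve all its localizations. The entries of $u$ are constants of $F$. So Assumption 2 holds, and (3.7) with $K=F$ gives $\operatorname{ht}(x)=0$. ¤

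**Theorem 2:** Suppose that Assumption 1 holds, and let $K$ be any finitely generated field containing the entries of $u$.

(i) $X$ has only finitely many points of degree at most $D$ over $K$.

(ii) If the entries of a finite vector $a$ are algebraically independent over $K$, then every point of $X$ of degree at most $D$ over $K(a)$ has degree at most $D$ over $K$.

**Proof:** Complete $u$ to a transcendence basis $(u,\tau)$ of $K$. Let $B$ be the algebraic closure of $\mathbb Q(\tau)$, and let $\Phi$ be that of $B(u)$. Thus $\Phi$ is the algebraic closure of $K$.

For (ii), apply Proposition 3 with $B'$ the algebraic closure of $B(a)$. It shows that the point is algebraic over $K$. Its degrees over $K$ and $K(a)$ are then equal.

For (i), we may replace $K$ by $KB$, which is finite over $F=B(u)$. Regard $F$ as the function field of a projective space with affine coordinates $u$. Each $O_v$ is either a localization of $B[u]$ or the ring of rational functions of degree at most zero. Both are preserved by $\partial/\partial u_{j\alpha}$ and by $u_{j'\alpha'}\partial/\partial u_{j\alpha}$. Hence Assumption 2 holds, and by (3.7) the points in question have bounded height.

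Suppose that there is an infinite sequence $x^{(i)}$ of distinct such points. We may assume that they all have the same degree $\nu\le D$, and that the same coordinate is equal to $1$ in each. Let

$$P_i(Y)=\prod_{x}\langle x,Y\rangle\in K[Y],$$

where $x$ runs over the conjugates of $x^{(i)}$ over $K$. The coefficients of the $P_i$ have bounded height. Expand them in a fixed basis of $K$ over $F$. The resulting coordinates are traces of their products with the dual basis, and so also have bounded height. These coordinates are therefore quotients of polynomials in $B[u]$ of bounded degree.

Let $*$ denote the ultrapower with respect to a nonprincipal ultrafilter on the indices $i$. The field $B^*\subset\Phi^*$ is algebraically closed. The entries of $u$ are independent over it, since a polynomial relation over $B^*$ would give one over $B$.

The sequences $x^{(i)}$ and $P_i$ define a point $x^*\in X(\Phi^*)$ and a nonzero form $P^*$ of degree $\nu$, divisible by $\langle x^*,Y\rangle$. By the bound on the degrees just obtained, $P^*$ has coefficients in $KB^*$. Hence $x^*$ has degree at most $\nu$ over $KB^*$. By Proposition 3, $x^*$ is defined over $\Phi$. But this means that $x^{(i)}=x^*$ for infinitely many $i$, a contradiction. ¤

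Call a feasible point a *vertex* if the gradients of $g$ and of the active components of $h$ span $\mathbb R^n$ there. When there are no inequality constraints, there are no vertices. The consequences for Algorithm Model 2 are as follows.

**Theorem 3:** Suppose that $\sigma+m\ge2n+2D$. For almost every $g$, and for all $h$, $z_0$ and $c$, the following hold.

(i) For every $f$, only finitely many points of $T$ occur among the iterates of Algorithm Model 2.

(ii) There is a finite set $S\subset T$, independent of $f$ and of the program, such that for almost every $f$ all iterates lying in $T$ belong to $S$.

(iii) For almost every $f$, a run whose iterates lie in $T$ has no Kuhn–Tucker point of (2.1), other than a vertex, as an iterate or an accumulation point.

**Proof:** Almost every $g$ satisfies Assumption 1. Part (i) is Theorem 2(i) applied to $K(a)$.

Let $S$ consist of the points of $T$ of degree at most $D$ over $K$. Almost every $a$ is independent over $K$, so (ii) follows from Theorem 2.

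If $z\in S$ is not a vertex, the Kuhn–Tucker conditions at $z$ confine $\nabla f(z)$ to a proper subspace of $\mathbb R^n$. Since $a\mapsto\nabla f(z)$ is linear and onto, this happens only for a null set of $a$. As $S$ is finite, (iii) follows. ¤

In particular, under these hypotheses a feasible descent method of this type jams after finitely many steps. The gradient projection algorithm of [17] can also be programmed with arithmetic and comparisons alone. It avoids Theorem 3 because its iterates need not lie in $T$.

## 4. Gradient Projection and Restoration

An exact gradient projection method would take a step of length $\beta^\ell$ and return to $T$ by some formula, possibly involving roots. These roots become nested as the iterations proceed. Theorem 1 allows such nesting, but Theorem 3 does not. We now treat it for methods of line search type that are designed for the constraints.

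**Algorithm Model 3**

*Parameters:* A finitely generated field $K\subset\mathbb R$ containing the entries of $u$ and $z_0$. A semialgebraic map $A$, defined over $K$ and with values in $T$, such that $A(z,\varepsilon,a)$ always has degree at most $D$ over $K(z,\varepsilon,a)$. Here $z\in T$ and $\varepsilon\in\mathbb R$.

*Step 0:* Set $i=0$.

*Step 1:* Select a step size or tolerance $\varepsilon_i\in K$ by any rule.

*Step 2:* Set $z_{i+1}=A(z_i,\varepsilon_i,a)$, set $i=i+1$ and go to step 1. ¤

**Theorem 4:** Suppose that Assumption 1 holds. For almost every $f$, no run of Algorithm Model 3 converges to a Kuhn–Tucker point at which all the inequalities are inactive.

**Proof:** Let $\Gamma$ be the set of pairs $(z,y)$ with $y\ne z$ such that, for some $\varepsilon$, the set $\{a\mid A(z,\varepsilon,a)=y\}$ has an interior point. This set is semialgebraic.

Given such $z,y,\varepsilon$, choose $a$ in that interior and independent over $K(z,\varepsilon)$. By Theorem 2(ii), $y$ has degree at most $D$ over $K(z,\varepsilon)$. Hence $y$ is algebraic over $K(z)$: this is clear if $\varepsilon$ is, and otherwise it follows from Theorem 2(ii) again. The fibres of $\Gamma$ over $T$ are therefore countable, hence finite, and $\dim\Gamma\le d$.

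By [5, Prop. 2.8.13], $\dim(\bar\Gamma\setminus\Gamma)<d$. Thus $\{z\mid(z,z)\in\bar\Gamma\}$ has dimension less than $d$. Let $N$ be the union of this set with the countable set of points of $T$ that are algebraic over $K$.

Suppose that $a$ is independent over $K$. By induction and Theorem 2(ii), every $z_i$ is algebraic over $K$. The set $\{a'\mid A(z_i,\varepsilon_i,a')=z_{i+1}\}$ is then defined over the real closure of $K$. It contains $a$, which satisfies no nontrivial polynomial equation over that field, so it has an interior point. Hence either $z_{i+1}=z_i$ or $(z_i,z_{i+1})\in\Gamma$. It follows that the limit of a convergent run lies in $N$.

Finally, write $f=f_0+\langle b,\cdot\rangle$, where $f_0$ has no linear term. If $z\in N$ is a Kuhn–Tucker point with inactive inequalities, then

$$b=-\nabla f_0(z)-\frac{\partial g(z)}{\partial z}^{T}\psi$$

for some $\psi\in\mathbb R^m$. For each $f_0$, these vectors $b$ fill a countable union of semialgebraic sets of dimension less than $n$. Fubini's theorem completes the proof. ¤

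A restoration map receives $g$ and an infeasible point, and must return a feasible one. For this task we can remove the bound $D$ when the roots are radicals.

**Theorem 5:** Suppose that all $k_j\ge5$ and $\sigma\ge n+1$. Fix finitely many real numbers, for instance the constants of a program and the coordinates of a point to be restored. For almost every $g$, no point of $T$ can be obtained from these numbers and the coefficients of $g$ by finitely many arithmetic operations and real or complex radicals.

**Proof:** Let $B$ be the algebraic closure of the field generated by the given numbers. We may assume that $u$ is independent over $B$.

Take general polynomials in one variable of degrees $k_1,\dots,k_m$, with new indeterminates $\tau$ as coefficients. Let $\Lambda$ be the maximal solvable extension of $B(\tau)$. This field has no proper cyclic extension. Over $\Lambda$, the Galois group of the $j$th polynomial contains the alternating group, so the polynomial remains irreducible. The norm form of the extension it defines has degree $k_j$ and $k_j$ variables, and has no nontrivial zero over $\Lambda$.

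Give these $m$ norm forms disjoint sets of variables, and set all but $n+1$ of the $\sigma$ variables equal to zero. We obtain forms $G_1^0,\dots,G_m^0$ with no common zero in $\mathbb P^n(\Lambda)$.

Specialize the entries of $u$, one at a time, to the coefficients of $G^0$. This defines a valuation on $\Lambda(u)$ with residue field $\Lambda$. A point of $X$ expressible by radicals would lie in a tower of cyclic extensions of $\Lambda(u)$. Extend the valuation along the tower. Each residue extension is cyclic, and hence trivial. The point would therefore reduce to a zero of $G^0$ in $\mathbb P^n(\Lambda)$, which is impossible. ¤

## Appendix

**Proof of Lemma 1**

We use the structure of extensions of complete discretely valued fields [21, Chs. I, III]. A derivation that preserves $O_v$ is continuous, and so extends to the completions of $F$ and $L$.

Let $O'$ be the valuation ring of the maximal unramified subextension. It is generated over $\hat O_v$ by a root of a monic polynomial with separable reduction. Differentiating this polynomial shows that the derivation preserves $O'$.

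Next, $\hat O_w=O'[\pi]$, where $\pi$ is a root of an Eisenstein polynomial $Q$ of degree $e_w$. Since the residue characteristic is zero, $w(Q'(\pi))=e_w-1$.

Write $x_l=p_l(\pi)$, where $p_l$ has coefficients in $O'$, and put $x'_l=p_l'(\pi)$. If a superscript $\partial$ denotes differentiation of the coefficients, then

$$\partial x_l=p_l^\partial(\pi)+(\partial\pi)\,x_l',\qquad\partial\pi=-Q^\partial(\pi)/Q'(\pi).\tag{A1}$$

This proves the assertion for each derivation in Assumption 2(ii), and hence for their $O_w$-linear combinations. ¤

**Proof of Lemma 2**

Let $L=K(x)$ and $\nu=[L:K]$. There are linear forms $\ell_0,\ell_1$ with integer coefficients such that $\ell_1(x)/\ell_0(x)$ generates $L$ over $K$. The point $(\ell_0(x):\ell_1(x))$ has height at most $\operatorname{ht}(x)$. Let $P$ be the binary form of degree $\nu$ over $K$ that vanishes at its conjugates. By Gauss's lemma, the coefficient vector of $P$ has height at most $\nu\operatorname{ht}(x)$.

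Let $v$ be a place of $K$, and scale $P$ so that the least valuation of its coefficients is zero. A substitution in $SL_2(\mathbb Z)$ makes the leading coefficient a unit without changing the discriminant. A root of $P$ is then an integral generator of $L$. Therefore

$$v(\operatorname{disc}P)\ge\sum_{w\mid v}[w:v]\,(e_{w/v}-1),\tag{A2}$$

where $e_{w/v}$ is the ramification index over $K$.

The discriminant is nonzero and homogeneous of degree $2\nu-2$ in the coefficients. Summing (A2) with the weights $n_v$ and using the product formula, we get

$$\nu\,(R(L)-R(K))\le(2\nu-2)\,\nu\operatorname{ht}(x).$$

Since $\nu\le D$, the lemma follows. ¤

**Proof of Theorem 1(ii)**

Let $\zeta\in\mathbb R^M$ consist of $z_0$, $\tilde u$ and the coefficients of $f$ and $h$. We may restrict $\zeta$ to a bounded box. Below, $C_1,C_2,C_3$ depend only on the box, the degrees, the dimensions and the program.

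There are at most $3^t$ computation paths of length $t$, each producing at most $t$ iterates. Each iterate $z$ is a rational function of $\zeta$. If it is not identically $z_0$, then by Proposition 1 some $g^j(z)$ is a nonzero rational function $P/Q$.

An arithmetic operation at most doubles the degree and, up to an additive constant, the logarithm of the sum of the absolute values of the coefficients. Hence we may take $P$ and $Q$ with integer coefficients and degrees at most $\Delta=C_12^t$, and with $|Q|\le2^{C_22^t}$ on the box.

For $0<\eta<1$, we claim that

$$\operatorname{meas}\{\zeta\mid|P(\zeta)|<\eta^M\}\le C_3\,\Delta\,\eta^{1/\Delta}.\tag{A3}$$

Let $P_1$ be the leading coefficient of $P$ as a polynomial in $\zeta_1$. If $|P|<\eta^M$, then either $|P_1|<\eta^{M-1}$, or $\zeta_1$ lies within $\eta^{1/\Delta}$ of one of at most $\Delta$ roots. Induction on $M$, starting from a nonzero integer, gives (A3).

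Take $\eta=2^{-3^t}$. The bounds (A3), summed over all paths, iterates and $t$, have a finite total. By the Borel–Cantelli lemma, for almost every $\zeta$ and all sufficiently large $t$, every one of these polynomials satisfies $|P(\zeta)|\ge2^{-M3^t}$. The finitely many remaining polynomials are nonzero almost everywhere. Together with the bound on $|Q|$, this gives (2.5). ¤

## References

[1] P.-A. Absil and J. Malick, "Projection-like Retractions on Matrix Manifolds," SIAM J. Optim., vol. 22, pp. 135-158, 2012.

[2] F. Bastianelli, P. De Poi, L. Ein, R. Lazarsfeld and B. Ullery, "Measures of Irrationality for Hypersurfaces of Large Degree," Compositio Math., vol. 153, pp. 2368-2393, 2017.

[3] D. Bienstock, A. Del Pia and R. Hildebrand, "Complexity, Exactness, and Rationality in Polynomial Optimization," arXiv:2011.08347.

[4] L. Blum, M. Shub and S. Smale, "On a Theory of Computation and Complexity over the Real Numbers," Bull. of AMS, vol. 21, pp. 1-46, 1989.

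[5] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[6] D. Brotbek and L. Darondeau, "Complete Intersection Varieties with Ample Cotangent Bundles," Invent. Math., vol. 212, pp. 913-940, 2018.

[7] S. Chen, Y. He and W. Huang, "Retractions by Alternating Projections," arXiv:2605.17384, 2026.

[8] H. Clemens, "Curves on Generic Hypersurfaces," Ann. Sci. École Norm. Sup., vol. 19, pp. 629-636, 1986.

[9] O. Debarre and L. Manivel, "Sur la variété des espaces linéaires contenus dans une intersection complète," Math. Ann., vol. 312, pp. 549-574, 1998.

[10] L. Ein, "Subvarieties of Generic Complete Intersections," Invent. Math., vol. 94, pp. 163-169, 1988.

[11] G. Faltings, "Complements to Mordell," in Rational Points, ed. by G. Faltings and G. Wüstholz, Vieweg, 1984.

[12] W. Fulton, Intersection Theory, 2nd ed., Springer, 1998.

[13] S. Lang, "Hyperbolic and Diophantine Analysis," Bull. of AMS, vol. 14, pp. 159-205, 1986.

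[14] R. Lazarsfeld and O. Martin, "Measures of Association between Algebraic Varieties, II: Self-Correspondences," Épijournal Géom. Algébrique, 2023.

[15] Q. Ma, "Rational Points on Generic Marked Hypersurfaces," preprint, 2023.

[16] C. Mourougane, "Families of Hypersurfaces of Large Degree," J. Eur. Math. Soc., vol. 14, pp. 911-936, 2012.

[17] H. Mukai and E. Polak, "On the Use of Approximations in Algorithms for Optimization Problems with Equality and Inequality Constraints," Memo. ERL-489, University of California, Berkeley, 1974.

[18] J. Noguchi, "A Higher Dimensional Analogue of Mordell's Conjecture over Function Fields," Math. Ann., vol. 258, pp. 207-212, 1981.

[19] A. Pál, "Solvable Points on Projective Algebraic Curves," Canad. J. Math., vol. 56, pp. 612-637, 2004.

[20] J. Renegar, "On the Worst-Case Arithmetic Complexity of Approximating Zeros of Polynomials," J. Complexity, vol. 3, pp. 90-113, 1987.

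[21] J.-P. Serre, Local Fields, Springer, 1979.

[22] J. H. Silverman, "Lower Bounds for Height Functions," Duke Math. J., vol. 51, pp. 395-403, 1984.

[23] C. Voisin, "On a Conjecture of Clemens on Rational Curves on Hypersurfaces," J. Differential Geom., vol. 44, pp. 200-213, 1996.

[24] C. Voisin, Hodge Theory and Complex Algebraic Geometry II, Cambridge University Press, 2003.
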